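# Gradient Descent with Large Learning Rates Learns Sparse Dictionaries

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural networks trained with a large learning rate tend to develop sparser features and to generalize better. We prove that the step size alone can cause both effects. We study a two-layer ReLU network trained by full-batch gradient descent (GD) on the Huber loss, starting from a zero output layer. On every dataset, a sufficiently large constant learning rate makes the output oscillate, and the oscillation makes each neuron descend its own mean activation. When the inputs are sparse in an unknown orthonormal basis, this recovers the basis in polynomial time, *whatever the labels are*. With weight normalization, decaying the learning rate then gives near-optimal test loss on additive functions of the sparse components. Finally, we show that minibatch noise cannot reproduce the effect. On one task in dimension $d$, GD with learning rate 5 followed by a decay learns from $\mathrm{poly}(d)$ samples. The same wide network trained with learning rates at most 1 needs $e^{\Omega(d)}$ samples, for every batch size, every number of repeats per batch and every training time.

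## 1 Introduction

Training with a large learning rate and decaying it later usually gives a better network than training with a small learning rate throughout [15]. During the first phase the loss may stagnate while the features become sparse [2, 22]. It is not well understood what the network computes in this phase, or why that helps.

A common explanation is that large steps amplify the noise of stochastic gradient descent (SGD). Mohtashami, Jaggi and Stich [17] challenged this view. They restored the noise level at a small learning rate by using each minibatch for several consecutive steps, and found that a gap in test accuracy remained. They also proved that large steps escape or avoid local minima on a class of piecewise one-point strongly convex functions. Their theorems do not address neural networks or test error, so the gap in their experiment was left without a proof.

In this work we prove such a gap, show that it can be exponential, and identify its cause. With a large learning rate, the network alternately overshoots and undershoots all the labels, which prevents it from memorizing them. The output weights change sign together with the error. The forces on a hidden neuron in consecutive steps therefore add up, and they push it toward directions of low mean activation. For symmetric inputs this is $\ell_1$ minimization over the sphere, a classical method for dictionary learning. Supervised training thus runs an unsupervised algorithm until the learning rate is decayed.

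Our contributions are the following:

- Deriving the dynamics of large learning rate GD exactly, at finite width, on arbitrary data and with both layers trained.
- Proving that these dynamics solve orthogonal dictionary learning and independent subspace analysis from random initialization, and that the resulting features generalize.
- Establishing an exponential gap in sample complexity between noiseless GD with a large learning rate and SGD with a small one, including SGD with repeated batches.

## 2 Related Work

Large learning rates produce catapults [14] and oscillations at the edge of stability [8]. These dynamics have been described by self-stabilization [11] and by central flows [6, 9]. That line of work concerns the trajectory and its sharpness, whereas we are interested in the learned features and their sample complexity.

The closest mechanism to ours is due to Ahn et al. [1]. Motivated by sparse coding, they show that oscillation under a Lipschitz loss drives a shared hidden bias negative. Their analysis concerns a two-variable approximation of a network whose weights are fixed to the true basis, and they treat the unknown basis experimentally. The idea that an oscillating output layer lowers the mean activation comes from their work. We show that it holds exactly in a full network and that it *finds* the basis. The objective that emerges agrees with the implicit gradient regularizer of Barrett and Dherin [5], which was derived for small steps. Andriushchenko et al. [2] observed sparse features after large-step training and attributed them to stochastic noise.

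Several works prove that larger steps generalize better. Li et al. [15] analyze an algorithm with injected noise. Lu et al. [16] study single-sample SGD with a fixed output layer, under the hypothesis that the iterates oscillate. Ba et al. [3] and Damian et al. [10] show that one giant step on the first layer can beat kernel methods, using low-degree correlations between inputs and labels. We need no such correlations, we prove that the oscillation occurs, and we use one constant learning rate for all parameters.

Bai et al. [4] proved that subgradient descent on an explicit $\ell_1$ objective learns orthogonal dictionaries with Bernoulli–Gaussian codes; see also [12]. Their sample bounds are better than ours. We borrow their idea of tracking ratios between coordinates, and apply it to general scale mixtures and to independent subspaces [13]. Our lower bound is a lazy training argument [7]. It builds on the path length and Gram matrix estimates of Oymak and Soltanolkotabi [19, 20], but must hold for unbounded numbers of repeats.

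## 3 Main Results

**Exact Dynamics with a Large Learning Rate.** Our first result makes no distributional assumption. Its formal version is in Section 4.1.

**Theorem 1 (Informal).** *For labels in $[0,1]$ and a sufficiently large constant learning rate, the network is above all the labels at odd steps and below all of them at even steps. Every step moves the direction of each neuron by a subgradient step on its mean activation.*

For balanced labels, any learning rate of at least 4 is enough. The labels enter only through the first update.

**Recovering a Dictionary with a Large Learning Rate.** When the inputs have identity covariance, no direction stands out in their second moments. The mean activation, however, is smallest along the sparse directions. Section 4.2 shows that the neurons find them.

**Theorem 2 (Informal).** *Suppose the inputs have i.i.d. sparse components in an unknown orthonormal basis, for example Bernoulli–Gaussian or Laplace. With polynomially many samples, neurons and steps, large learning rate GD recovers every basis vector. This holds even for adversarial labels.*

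The components may also be subspaces, and they may be accompanied by a Gaussian background.

**Generalizing After Learning Rate Decay.** The loss is not minimized during the oscillation. The benefit appears once the learning rate is lowered, as we show in Section 4.3.

**Theorem 3 (Informal).** *After the decay, a weight-normalized network competes in test loss with every ReLU network of bounded norm whose neurons lie in the true components. All resources are polynomial.*

**Necessity of a Large Learning Rate Despite Minibatch Noise.** In Section 4.4 we compare the two regimes on the same network and data.

**Theorem 4 (Informal).** *There is a task covered by Theorem 3 on which SGD with learning rates at most 1 drives the training loss of a wide network to zero, but essentially never beats a constant predictor unless it has $e^{\Omega(d)}$ samples. This holds for all batch sizes and all numbers of repeats.*

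Small steps thus converge to a global minimum that does not generalize, while steps five times larger avoid it. Our results rely on the Huber loss, and the lower bound concerns minibatch noise rather than injected noise. Appendix H discusses these assumptions.

## 4 Theoretical Analysis

Let $\sigma(z)=\max(z,0)$, with $\sigma'(0)=0$, and let $|\cdot|$ denote the Euclidean norm. We consider the network
$$f(x)=b+\frac1{\sqrt m}\sum_{j=1}^m a_j\,\sigma(\langle v_j,x\rangle),\qquad x\in\mathbb R^d,$$
with trainable parameters $(b,a,w_1,\dots,w_m)$. Write $u_j=w_j/|w_j|$. In the *plain* network $v_j=w_j$, and in the *normalized* network [23] $v_j=u_j$. Initially $a=0$, $b=0$, and the $w_j$ are independent uniform unit vectors.

The loss is the Huber loss: $\ell(e)=e^2/2$ for $|e|\le1$, and $\ell(e)=|e|-1/2$ otherwise. Labels lie in $[0,1]$, so this is the square loss for all predictions in $[0,1]$. The training and test losses are
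$$\hat L(f)=\frac1n\sum_{i=1}^n\ell(f(x_i)-y_i),\qquad L(f)=\mathbb E\,\ell(f(x)-y).$$
The updates are written out in Appendix A. We also define
$$\hat\mu(v)=\frac1n\sum_i\sigma(\langle v,x_i\rangle),\qquad \hat G(v)=\frac1n\sum_i\sigma'(\langle v,x_i\rangle)\,x_i,\qquad \Lambda^2=\Big\|\frac1n\sum_i x_ix_i^\top\Big\|_{\rm op}.$$
The mean activation $\hat\mu$ is $\Lambda$-Lipschitz. The vector $\hat G(v)$ is a subgradient of it, with $|\hat G(v)|\le\Lambda$ and $\langle \hat G(v),v\rangle=\hat\mu(v)$. We write $\mu$ and $G$ for the population versions.

From Section 4.2 on, the inputs are i.i.d. from the following model.

**Definition 1 (Sparse component model).** Let $\mathbb R^d=E_0\oplus E_1\oplus\dots\oplus E_K$ be an unknown orthogonal decomposition with projections $P_g$. Here $K\ge1$, $\dim E_g=k$ for $g\ge1$, and $E_0$ may be trivial. The input is
$$x=P_0\xi+\sum_{g=1}^K\sqrt{V_g}\,P_g\xi,\qquad \xi\sim N(0,I_d).$$
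The $V_g$ are i.i.d. copies, independent of $\xi$, of a variable $V\ge0$ with $\mathbb EV=1$ and $0<\operatorname{Var}V<\infty$.

The covariance of $x$ is the identity. The case $k=1$, $K=d$ is orthogonal dictionary learning, and includes Bernoulli–Gaussian and Laplace codes with or without additive Gaussian noise. Constants $c,C>0$ depend at most on the law of $V$ and may change from line to line.

### 4.1 Oscillating with a Large Learning Rate

**Theorem 1 (Formal).** *Take any dataset with labels in $[0,1]$ and mean label $\bar y\in(0,1)$. Run GD on either network with a learning rate*
$$\eta\ge\max\{2/\bar y,\ 1/(1-\bar y)\}.\tag{1}$$
*Put $h=\eta/\sqrt m$ and assume $h\Lambda\le1/2$. Then for all $t\ge1$ and every neuron, whose index we omit:*

1. *$\ell'(f_t(x_i)-y_i)=(-1)^{t+1}$ for all $i$.*
2. *$|b_t|\le\eta$ and $0\le(-1)^{t+1}a_t\le h\hat\mu(v_t)$.*
3. *There is $\gamma_t\in[0,h^2\hat\mu(u_t)]$ such that*
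$$u_{t+1}=\frac{u_t-\gamma_t\hat G(u_t)}{|u_t-\gamma_t\hat G(u_t)|}.$$
*Moreover, $\gamma_t+\gamma_{t+1}\ge h^2\hat\mu(u_t)/4$ whenever $t(h\Lambda)^4\le1$.*

The proof is in Appendix B. The same appendix shows that a version of the mechanism is present at any depth.

**Proposition 1.** *Let $f(x)=b+m^{-1/2}\sum_j a_j\varphi_j(x;W)$, where the $\varphi_j\ge0$ are the last hidden activations of any architecture. Let $\hat\mu_j(W)$ be their means over the data. Start from $a=0$ and $b=-1$, with labels in $[0,1]$ and $\eta\ge3$. Then each pair of GD steps restores $(a,b)$ and performs exactly*
$$W\leftarrow W-\frac{\eta^2}{2m}\,\nabla_W\sum_j\hat\mu_j(W)^2 .$$

### 4.2 Recovering the Dictionary

For a unit vector $u$, let $\rho_g=|P_gu|$. We first show that descending $\mu$ shrinks the largest sparse component of $u$ more slowly than all other components.

**Lemma 1.** *There is $c_0\in(0,1)$, depending only on the law of $V$, such that every unit vector $u$ satisfies $\mu(u)\ge c_0$ and $P_gG(u)=\alpha_gP_gu$, with $\alpha_g\ge0$ and $\alpha_g\rho_g\le1$. Moreover,*
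$$\alpha_g-\alpha_1\ge c_0(\rho_1^2-\rho_g^2)\quad\text{if } g\ge2 \text{ and } \rho_1\ge\rho_g>0,$$
$$\alpha_0-\alpha_1\ge c_0\rho_1^2\quad\text{if }\rho_0,\rho_1>0.$$

Let $g^*$ maximize $\rho_g$ over $g\ge1$, and put $\omega(u)=P_{g^*}u/\rho_{g^*}$. Call $u$ *$\nu$-good* if $\rho_{g^*}\ge\nu$ and $\rho_g\le(1-\nu^2)\rho_{g^*}$ for all other $g\ge1$. The next lemma says that this small initial lead decides the outcome, even with inexact gradients.

**Lemma 2.** *Let $0<\nu\le\min\{1/8,d^{-1/2}\}$ and let $u_1$ be $\nu$-good. Let $u_{t+1}$ be the normalization of $u_t-\gamma_t(G(u_t)+z_t)$, where $0\le\gamma_t\le\nu^3$ and $|z_t|\le\delta\le c_0\nu^5/32$. If $\Gamma=\sum_{1\le t<T}\gamma_t$ is at least $16c_0^{-1}\nu^{-4}\log(1/\nu)$, then*
$$|u_T-\omega(u_1)|\le4\nu\sqrt d+8\delta\Gamma/\nu .$$

Both lemmas are proved in Appendix C. Appendix D combines them with Theorem 1. Write $\omega_j=\omega(u_{j,0})$.

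**Theorem 2 (Formal).** *Let $\varepsilon\in(0,1/2)$, $\eta\ge3$, $T\in\mathbb N$ and $\tau=\eta^2T/m$. Assume*
$$\tau\ge Cd^2\varepsilon^{-12}\log(d/\varepsilon),\qquad m\ge4\eta^2\tau,\qquad n\ge Cd^3\tau^2\varepsilon^{-9}.\tag{2}$$
*With probability at least $1-\varepsilon$ over the inputs and the initialization, $\Lambda^2\le2$ and the following holds for both networks, simultaneously for all labels in $[0,1]$ satisfying (1). After $T$ steps of GD,*
$$\frac1m\sum_{j=1}^m|u_{j,T}-\omega_j|^2\le\varepsilon^2,$$
*and for every $g\ge1$ some neuron has $\omega_j\in E_g$ and $|u_{j,T}-\omega_j|\le\varepsilon$.*

When $k=1$, each $\omega_j$ is a dictionary vector up to sign. For constant $\varepsilon$ and $\eta$, one can take $m=\tilde O(d^2)$, $T=\tilde O(d^4)$ and $n=\tilde O(d^7)$.

### 4.3 Generalizing After Learning Rate Decay

Let $\Pi$ be the law of a uniform unit vector in a uniformly chosen subspace among $E_1,\dots,E_K$. By symmetry, the $\omega_j$ are i.i.d. with law $\Pi$. Define
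$$\mathcal H_B=\Big\{x\mapsto b^*+\int\psi(\omega)\,\sigma(\langle\omega,x\rangle)\,d\Pi(\omega)\ :\ (b^*)^2+\int\psi^2\,d\Pi\le B^2\Big\}.$$
These are the ReLU networks of bounded norm that one could write down knowing the subspaces.

**Theorem 3 (Formal).** *Let $y\in[0,1]$ have any joint law with $x$ such that $\mathbb Ey\in[1/2,3/4]$. Let $\eta\ge5$, $\varepsilon\in(0,1/2)$, $f^*\in\mathcal H_B$ and $S=\lceil100(B+\eta)^2/\varepsilon^3\rceil$. Assume (2) with $\varepsilon$ replaced by $\varepsilon'=c\,\varepsilon/S^2$. Train the normalized network by GD on $n$ i.i.d. examples, for $T$ steps with learning rate $\eta$ and then $S$ steps with learning rate $1/3$. With probability at least $1-\varepsilon$,*
$$L(f_{T+S})\le L(f^*)+\varepsilon .$$

All parameters are trained in both phases. The proof is in Appendix E.

### 4.4 Necessity of a Large Learning Rate Despite Minibatch Noise

We compare against the following family of algorithms.

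**Definition 2 (Small-step scheme).** Training proceeds in rounds. At the start of a round, a budget $s>0$ is chosen, possibly depending on the past. The round consists of at most $n$ *visits*. A visit selects a nonempty batch $I\subseteq[n]$ and takes finitely many gradient steps on its mean loss, with learning rates in $(0,1]$ that sum to $s$. Conditionally on the past and on $s$, each example must appear in the round with probability at least $1/n$.

This includes full-batch GD and SGD with independent uniform batches, under any schedule bounded by 1. It includes shuffled or cyclic epochs with a learning rate fixed within each epoch. It also includes the SGD with repeats of [17], with any number of repeats.

The task uses $K=1$, $k=2$ and $V$ uniform on $\{0,2\}$. Let $\vartheta$ be the polar angle of $P_1x$ in $E_1$. For $\beta\in(0,1]$, set
$$f^*(x)=\tfrac12+\beta\,|P_1x|\cos(2d\,\vartheta),\qquad y=\min\{1,\max\{0,f^*(x)\}\}.\tag{3}$$
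Then $\mathbb Ey=1/2$. The best constant predictor is $1/2$, and its loss $L_0>0$ depends only on $\beta$.

The key lemma, proved in Appendix F, shows that the noise dies out before the neurons can move.

**Lemma 3.** *Consider task (3) with $d\ge C$, $d\le n\le e^{cd}$ and $m\ge n^C$. For either network and any small-step scheme, with probability at least $1-C/n$,*
$$|a_{j,t}|\le n^{21}/\sqrt m\quad\text{and}\quad|v_{j,t}-v_{j,0}|\le1/10\qquad\text{for all }j,t.$$
*On the same event, $\hat L(f_t)\to0$ if the learning rates have infinite sum.*

**Theorem 4 (Formal).** *Under the assumptions of Lemma 3, with probability at least $1-C/n$,*
$$\inf_{t\ge0}L(f_t)\ge L_0-e^{-cd}.$$

Together with Theorem 3, this gives the separation. Both statements are proved in Appendix G.

**Corollary 1.** *For every $\varepsilon\in(0,1/2)$ there is $\beta$ such that the following holds for all sufficiently large $d$. Let $d^C\le n\le e^{cd}$ and $m\ge n^C$, and train the normalized network on task (3). Each of the following has probability at least $1-\varepsilon$:*

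1. *GD with learning rate 5 for $m\cdot\mathrm{poly}(d)$ steps, followed by learning rate $1/3$ for $\mathrm{poly}(d)$ steps, ends with test loss at most $\varepsilon L_0$.*
2. *Any given small-step scheme has test loss at least $(1-\varepsilon)L_0$ at every step.*

## 5 Future Work

The main question we leave open is whether the same mechanism operates under the cross-entropy loss or the unclipped square loss, where the labels do not drop out of the oscillation. Proposition 1 identifies an unsupervised objective for deep networks, and it would be useful to know which features it produces. Overcomplete dictionaries, lower bounds at moderate width, and lower bounds against injected noise are also open.

## 6 Conclusion

We have shown that a large learning rate can change the problem that gradient descent solves. In our setting, small steps interpolate the labels using essentially the initial features. Large steps postpone the fit and recover the sparse structure of the inputs. This can reduce the sample complexity from exponential to polynomial, and amplifying minibatch noise through small or repeated batches does not close the gap.

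## References

[1] K. Ahn, S. Bubeck, S. Chewi, Y. T. Lee, F. Suarez, Y. Zhang. Learning threshold neurons via the "edge of stability". NeurIPS, 2023.

[2] M. Andriushchenko, A. Varre, L. Pillaud-Vivien, N. Flammarion. SGD with large step sizes learns sparse features. ICML, 2023.

[3] J. Ba, M. Erdogdu, T. Suzuki, Z. Wang, D. Wu, G. Yang. High-dimensional asymptotics of feature learning: how one gradient step improves the representation. NeurIPS, 2022.

[4] Y. Bai, Q. Jiang, J. Sun. Subgradient descent learns orthogonal dictionaries. ICLR, 2019.

[5] D. Barrett, B. Dherin. Implicit gradient regularization. ICLR, 2021.

[6] R. Berthier. The multiple timescales of gradient descent on the edge of stability: a perturbative derivation of the central flow. arXiv:2609.01034, 2026.

[7] L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. NeurIPS, 2019.

[8] J. Cohen, S. Kaur, Y. Li, J. Z. Kolter, A. Talwalkar. Gradient descent on neural networks typically occurs at the edge of stability. ICLR, 2021.

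[9] J. Cohen, A. Damian, A. Talwalkar, J. Z. Kolter, J. D. Lee. Understanding optimization in deep learning with central flows. ICLR, 2025.

[10] A. Damian, J. D. Lee, M. Soltanolkotabi. Neural networks can learn representations with gradient descent. COLT, 2022.

[11] A. Damian, E. Nichani, J. D. Lee. Self-stabilization: the implicit bias of gradient descent at the edge of stability. ICLR, 2023.

[12] D. Gilboa, S. Buchanan, J. Wright. Efficient dictionary learning with gradient descent. ICML, 2019.

[13] A. Hyvärinen, P. Hoyer. Emergence of phase- and shift-invariant features by decomposition of natural images into independent feature subspaces. Neural Computation, 2000.

[14] A. Lewkowycz, Y. Bahri, E. Dyer, J. Sohl-Dickstein, G. Gur-Ari. The large learning rate phase of deep learning: the catapult mechanism. arXiv:2003.02218, 2020.

[15] Y. Li, C. Wei, T. Ma. Towards explaining the regularization effect of initial large learning rate in training neural networks. NeurIPS, 2019.

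[16] M. Lu, B. Wu, X. Yang, D. Zou. Benign oscillation of stochastic gradient descent with large learning rates. ICLR, 2024.

[17] A. Mohtashami, M. Jaggi, S. U. Stich. Special properties of gradient descent with large learning rates. arXiv:2205.15142, 2022.

[18] Y. Nesterov. *Lectures on Convex Optimization*. Springer, 2018.

[19] S. Oymak, M. Soltanolkotabi. Overparameterized nonlinear learning: gradient descent takes the shortest path? ICML, 2019.

[20] S. Oymak, M. Soltanolkotabi. Toward moderate overparameterization: global convergence guarantees for training shallow neural networks. IEEE JSAIT, 2020.

[21] A. Rahimi, B. Recht. Weighted sums of random kitchen sinks. NeurIPS, 2008.

[22] I. Sadrtdinov, M. Kodryan, E. Pokonechny, E. Lobacheva, D. Vetrov. Where do large learning rates lead us? arXiv:2410.22113, 2024.

[23] T. Salimans, D. Kingma. Weight normalization. NeurIPS, 2016.

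[24] A. van der Vaart, J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

## Appendix A: Gradient Descent Updates

For a batch $I$, let $r_i=\ell'(f(x_i)-y_i)/|I|$ if $i\in I$, and $r_i=0$ otherwise. GD uses $I=[n]$. One step with learning rate $\eta$ is
$$b^+=b-\eta\sum_ir_i,\qquad a_j^+=a_j-\frac\eta{\sqrt m}\sum_ir_i\,\sigma(\langle v_j,x_i\rangle),$$
$$w_j^+=w_j-\frac{\eta a_j}{\sqrt m}\,\mathsf D_j\sum_ir_i\,\sigma'(\langle v_j,x_i\rangle)\,x_i .$$
Here $\mathsf D_j=I_d$ for the plain network, and $\mathsf D_j=(I_d-u_ju_j^\top)/|w_j|$ for the normalized one.

In the normalized case the update is orthogonal to $w_j$, so $|w_j|\ge1$ at all times. Normalization is 1-Lipschitz outside the open unit ball. Hence in both cases
$$|v_j^+-v_j|\le|w_j^+-w_j|\le\frac{\eta|a_j|}{\sqrt m}\Big|\sum_ir_i\,\sigma'(\langle v_j,x_i\rangle)\,x_i\Big|.\tag{4}$$

## Appendix B: Proofs of Theorem 1 and Proposition 1

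**Proof of Theorem 1.** Put $A_t=(-1)^{t+1}a_t$. We prove by induction that, for every neuron and $t\ge1$,
$$b_t=\begin{cases}\eta\bar y&t\text{ odd},\\-\eta(1-\bar y)&t\text{ even},\end{cases}\qquad 0\le A_t\le h\hat\mu(v_t).\tag{5}$$
Since $f_0=0$ and $\ell'(-y_i)=-y_i$, the first step gives
$$b_1=\eta\bar y,\qquad w_1=w_0,\qquad a_1=\frac hn\sum_iy_i\,\sigma(\langle v_0,x_i\rangle).$$
So (5) holds at $t=1$.

Assume (5) at time $t$. Activations are nonnegative. If $t$ is odd, then $f_t\ge\eta\bar y\ge2$ everywhere. If $t$ is even, then $f_t\le-\eta(1-\bar y)\le-1$ everywhere. This gives claim 1 at time $t$. It follows that $b_{t+1}$ has the stated value and that
$$A_{t+1}=h\hat\mu(v_t)-A_t\ge0.\tag{6}$$
By (4), $|v_{t+1}-v_t|\le hA_t\Lambda$. Therefore
$$h\hat\mu(v_{t+1})-A_{t+1}=A_t+h\big(\hat\mu(v_{t+1})-\hat\mu(v_t)\big)\ge A_t(1-h^2\Lambda^2)\ge0 .$$
This closes the induction and proves claims 1 and 2.

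For the plain network, $w_{t+1}=|w_t|(u_t-\gamma_t\hat G(u_t))$ with $\gamma_t=hA_t/|w_t|\le h^2\hat\mu(u_t)$. Thus $|w_{t+1}|/|w_t|\in[3/4,5/4]$. By (6), $\gamma_t+\gamma_{t+1}\ge\frac45h^2\hat\mu(u_t)$.

For the normalized network, put $\lambda_t=hA_t/|w_t|^2\le h^2\hat\mu(u_t)$. Then
$$w_{t+1}=|w_t|\big[(1+\lambda_t\hat\mu(u_t))\,u_t-\lambda_t\hat G(u_t)\big].$$
So the update has the stated form with $\gamma_t=\lambda_t/(1+\lambda_t\hat\mu(u_t))\in[\frac45\lambda_t,\lambda_t]$. Each step increases $|w|^2$ by at most $(h\Lambda)^4$. If $t(h\Lambda)^4\le1$, then $|w_t|^2\le|w_{t+1}|^2\le2$, and (6) gives $\gamma_t+\gamma_{t+1}\ge\frac25h^2\hat\mu(u_t)$. ∎

**Proof of Proposition 1.** At $(a,b)=(0,-1)$, all loss derivatives equal $-1$. The step leaves $W$ unchanged and gives $b=\eta-1\ge2$ and $a_j=\eta\hat\mu_j(W)/\sqrt m\ge0$. Now all loss derivatives equal $+1$. The next step returns $(a,b)$ to $(0,-1)$ and changes $W$ by $-(\eta^2/m)\sum_j\hat\mu_j\nabla\hat\mu_j$. ∎

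## Appendix C: Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Put $V_0=1$, $Q=\sum_{g\ge0}V_g\rho_g^2$ and $\kappa=(2\pi)^{-1/2}$. Given the $V_g$, the input is Gaussian and $\langle u,x\rangle$ has variance $Q$. Hence
$$\mu(u)=\kappa\,\mathbb E\sqrt Q,\qquad P_gG(u)=\alpha_gP_gu,\qquad\alpha_g=\kappa\,\mathbb E\big[V_gQ^{-1/2};\,Q>0\big].$$
We set $\alpha_g=0$ if $\rho_g=0$. Since $Q\ge V_g\rho_g^2$, we have $\alpha_g\rho_g\le\kappa\,\mathbb E\sqrt{V_g}\le1$. By concavity, $\sqrt Q\ge\sum_g\rho_g^2\sqrt{V_g}$, so $\mu(u)\ge\kappa\,\mathbb E\sqrt V$.

We treat the two gap inequalities together. For $g\ge2$, let $V'=V_g$ and $\rho'=\rho_g$. For $g=0$, let $V'$ be a new independent copy of $V$ and let $\rho'=0$. In both cases
$$Q=R+V_1\rho_1^2+V'\rho'^2,\qquad\alpha_g-\alpha_1=\kappa\,\mathbb E\big[(V'-V_1)Q^{-1/2};\,V'\ne V_1\big],$$
where $R\ge0$ is independent of $(V_1,V')$ and $\mathbb ER\le1$.

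Let $Q'$ be obtained from $Q$ by exchanging $V_1$ and $V'$. On $\{V'\ne V_1\}$, both $Q$ and $Q'$ lie in $(0,R+V_1+V']$, and $Q-Q'=(V_1-V')(\rho_1^2-\rho'^2)$. By exchangeability and the mean value theorem,
$$\begin{aligned}\alpha_g-\alpha_1&=\frac\kappa2\,\mathbb E\big[(V_1-V')(Q'^{-1/2}-Q^{-1/2});\,V'\ne V_1\big]\\&\ge\frac\kappa4(\rho_1^2-\rho'^2)\,\mathbb E\Big[\frac{(V_1-V')^2}{(R+V_1+V')^{3/2}};\,V'\ne V_1\Big].\end{aligned}$$
By Jensen's inequality in $R$, the last expectation is at least $\mathbb E[(V_1-V')^2(1+V_1+V')^{-3/2}]$. This is positive because $V$ is not constant. ∎

**Proof of Lemma 2.** Relabel so that $g^*=1$ for $u_1$, and put $q_g=\rho_g/\rho_1$ for $g\ne1$. We show that the conditions
$$q_0\le1/\nu,\qquad q_g\le1-\nu^2\quad(g\ge2)\tag{7}$$
are preserved. They hold initially. They imply $\rho_1^{-2}\le K+\nu^{-2}\le2\nu^{-2}$, and hence $\rho_1\ge\nu/2$.

Consider one step $u^+=u-\gamma(G(u)+z)$. Normalization does not affect the ratios $q_g$. We have $|P_1u^+|\ge N\rho_1$, where
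$$N=1-\gamma(\alpha_1+\delta/\rho_1)\in[1-4\nu^2,1]\subseteq[3/4,1].$$

*Case $q_g<\nu$.* Here $|P_gu^+|\le\rho_g+2\gamma$. So $q_g^+\le\frac43(\nu+4\nu^2)\le2\nu$.

*Case $q_g\ge\nu$.* Here $\rho_g\ge\nu^2/2$, so $\gamma\alpha_g\le1$ and
$$|P_gu^+|\le\rho_g(1-\gamma\alpha_g+\gamma\delta/\rho_g).$$
Let $\Delta=\alpha_g-\alpha_1$. We claim that
$$\frac\delta{\rho_1}+\frac\delta{\rho_g}=\frac{\delta(1+q_g)}{q_g\rho_1}\le\frac\Delta2 .$$
For $g\ge2$, Lemma 1 reduces the claim to $\delta\le c_0\rho_1^3q_g(1-q_g)/2$. This holds because $q_g(1-q_g)\ge\nu^2/2$. For $g=0$, it reduces to $\delta\le c_0\rho_1^3q_0/(2+2q_0)$. This holds because $q_0/(1+q_0)\ge\nu/2$. Lemma 1 also gives $\Delta\ge c_0\nu^4/4$ in both cases. Therefore
$$q_g^+\le q_g\,\frac{N-\gamma\Delta/2}{N}\le q_g\big(1-c_0\nu^4\gamma/8\big).$$

The two cases preserve (7). They also show that at time $T$,
$$q_g\le\max\{2\nu,\ \nu^{-1}e^{-c_0\nu^4\Gamma/8}\}=2\nu .$$
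Hence $|u_T-\omega(u_T)|\le2|u_T-P_1u_T|\le4\nu\sqrt d$.

Finally, $P_1u^+=(1-\gamma\alpha_1)P_1u-\gamma P_1z$. For nonzero vectors $p,p'$ we have $\big|p/|p|-p'/|p'|\big|\le2|p-p'|/|p|$. So one step changes $\omega(u)$ by at most $8\gamma\delta/\nu$. Summing over the steps completes the proof. ∎

## Appendix D: Proof of Theorem 2

We use a standard maximal inequality [24, Theorems 2.6.4 and 2.14.1]. If $F$ is square integrable and $\mathcal C$ is a suitably measurable class of sets of VC dimension at most $d$, then
$$\mathbb E\sup_{A\in\mathcal C}\Big|\frac1n\sum_iF(x_i)1_A(x_i)-\mathbb E[F1_A]\Big|^2\le\frac{Cd}{n}\,\mathbb EF^2 .$$
Apply it to open halfspaces through the origin, with $F$ equal to each coordinate of $x$ in turn. This gives $\mathbb E\sup_u|\hat G(u)-G(u)|^2\le Cd^2/n$.

Set $\nu=c_1\varepsilon^3/\sqrt d$ for a small absolute constant $c_1$, and set $\delta=\varepsilon\nu/(64\tau)$.

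*Initialization.* Write a uniform unit vector as $\xi/|\xi|$ with $\xi$ standard Gaussian. Looking at one coordinate shows $\Pr[\rho_{g^*}<\nu]\le C\nu\sqrt d$. The density of $\log|P_g\xi|$ is at most $\sqrt k$, by Stirling's formula. Conditioning on the other components, the probability that component $g$ leads but violates the gap condition is therefore at most $2\nu^2\sqrt k$. So a neuron fails to be $\nu$-good with probability at most
$$C\nu\sqrt d+2\nu^2K\sqrt k\le\varepsilon^3/32 .$$

*Events.* Each of the following fails with probability at most $\varepsilon/4$.

1. $\sup_u|\hat G(u)-G(u)|\le\delta$. This follows from Markov's inequality and (2).
2. $\Lambda^2\le2$. Indeed, $\mathbb E\|\frac1n\sum_i x_ix_i^\top-I_d\|_F^2\le\mathbb E|x|^4/n\le Cd^2/n$.
3. All but a fraction $\varepsilon^2/8$ of the neurons are $\nu$-good. This follows from Markov's inequality.
4. Every $g\ge1$ is the leading component of some $\nu$-good neuron. By symmetry, the failure probability is at most $Ke^{-m/(2K)}$.

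None of these events involves the labels. Assume that all four hold.

*Dynamics.* By (2), $h^2\le1/(4\tau)$. Hence $h\Lambda\le1/2$ and $T(h\Lambda)^4=\tau h^2\Lambda^4\le1$, so Theorem 1 applies up to time $T$. Also by (2), $\delta\le c_0\nu^5/32$. On the unit sphere this gives $c_0/2\le\hat\mu\le2$.

Consequently $\gamma_t\le2h^2\le\nu^3$. Grouping the steps into pairs gives $c_0\tau/32\le\Gamma\le2\tau$. By (2), the lower bound exceeds the threshold in Lemma 2. Since $u_{j,1}=u_{j,0}$, every good neuron satisfies
$$|u_{j,T}-\omega_j|\le4\nu\sqrt d+16\delta\tau/\nu\le\varepsilon/2 .$$
The remaining neurons contribute at most $4\cdot\varepsilon^2/8$ to the mean squared error. Both conclusions follow. ∎

## Appendix E: Proof of Theorem 3

We compare the second phase with convex GD on the ideal features, and then use a random features argument as in [21]. Write $\hat{\mathbb E}$ for the average over the training set. Put $D=(B+\eta)/\varepsilon$, $\theta=(b,a)$ and
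$$\phi_t(x)=\big(1,\ (\sigma(\langle u_{j,t},x\rangle)/\sqrt m)_j\big),\qquad\phi^*(x)=\big(1,\ (\sigma(\langle\omega_j,x\rangle)/\sqrt m)_j\big).$$
Let $\hat F(\theta)$ and $F(\theta)$ be the training and test losses of $\langle\theta,\phi^*\rangle$. The features $\phi^*$ are independent of the data.

*Events.* Each of the following fails with probability at most $\varepsilon/4$.

1. The conclusion of Theorem 2 holds with accuracy $\varepsilon'$.
2. $\bar y\in[0.4,0.8]$, so that (1) holds. This follows from Chebyshev's inequality.
3. The vector $\theta^*=(b^*,(\psi(\omega_j)/\sqrt m)_j)$ built from $f^*$ satisfies $|\theta^*|\le3D$ and $F(\theta^*)\le L(f^*)+3D/\sqrt m$. This follows from Markov's inequality, since $\ell$ is 1-Lipschitz and
$$\mathbb E|\theta^*|^2\le B^2,\qquad\mathbb E\big(\langle\theta^*,\phi^*(x)\rangle-f^*(x)\big)^2\le B^2/m .$$
4. $\sup_{|\theta|\le2S}|\hat F(\theta)-F(\theta)|\le CS/(\varepsilon\sqrt n)$. This follows from symmetrization, contraction and Markov's inequality, since $\mathbb E_x|\phi^*|^2=3/2$.

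Assume that all four hold. Note that (2) makes both $m$ and $n$ at least $\varepsilon'^{-9}$.

*The features barely move.* Theorem 1 gives $|a_{j,T}|\le2\eta/\sqrt m$ and $|\theta_T|\le2\eta\le D$. Each later step changes $a_j$ by at most $1/\sqrt m$. It changes $\theta$ by at most 1, since $\hat{\mathbb E}|\phi_t|^2\le1+\Lambda^2\le3$. So throughout the second phase, $|a_j|\le2S/\sqrt m$ and $|\theta|\le2S$.

By (4), each $u_j$ then moves by at most $S^2/m\le\varepsilon'$ in total. For $T\le t\le T+S$ we obtain
$$\hat{\mathbb E}|\phi_t-\phi^*|^2\le8\varepsilon'^2,\qquad\mathbb E_x|\phi_t-\phi^*|^2\le4\varepsilon'^2.\tag{8}$$

*Comparison with convex GD.* The function $\hat F$ is convex and 3-smooth. Let $\bar\theta_0=\theta_T$ and $\bar\theta_{s+1}=\bar\theta_s-\nabla\hat F(\bar\theta_s)/3$. As above, $|\bar\theta_S|\le2S$. We use two standard facts about smooth convex GD (see, e.g., [18]). The update map is nonexpansive, and
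$$\hat F(\bar\theta_S)\le\hat F(\theta^*)+\frac{3|\bar\theta_0-\theta^*|^2}{2S}\le\hat F(\theta^*)+\frac\varepsilon4 .$$
By (8), the true gradient with respect to $\theta$ differs from $\nabla\hat F(\theta_t)$ by at most
$$\hat{\mathbb E}|\phi_t-\phi^*|+|\theta_t|\,\hat{\mathbb E}\big[|\phi_t-\phi^*|\,|\phi^*|\big]\le13S\varepsilon'.$$
Nonexpansiveness gives $|\theta_{T+S}-\bar\theta_S|\le5S^2\varepsilon'$. Using (8) once more, and then events 3 and 4,
$$L(f_{T+S})\le F(\bar\theta_S)+CS^2\varepsilon'\le L(f^*)+\frac\varepsilon4+CS^2\varepsilon'+\frac{CS}{\varepsilon\sqrt n}+\frac{3D}{\sqrt m}.$$
If the constant in $\varepsilon'=c\,\varepsilon/S^2$ is small enough, the right side is at most $L(f^*)+\varepsilon$. ∎

## Appendix F: Proof of Lemma 3

We assume $m\ge n^{65}$. Since $n\ge d\ge C$, we may take $n$ larger than any absolute constant.

**Step 1: the Gram matrix.** Define
$$H_{ii'}=1+\frac1m\sum_j\sigma(\langle v_{j,0},x_i\rangle)\,\sigma(\langle v_{j,0},x_{i'}\rangle).$$
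By Bernstein's inequality and $n\le e^{cd}$, with probability at least $1-1/n$ all $|x_i|^2$ lie in $[0.9d,1.1d]$ and the cosines $\chi_{ii'}$ between distinct inputs satisfy $|\chi_{ii'}|\le1/2$.

Let $\hat\sigma_l$ be the coefficients of $\sigma$ in the orthonormal Hermite basis. They satisfy $\sum_l\hat\sigma_l^2=1/2$, and $\hat\sigma_l^2=((l-3)!!)^2/(2\pi\, l!)\ge c\,l^{-5/2}$ for even $l\ge2$. Averaging over the initialization gives
$$\mathbb EH_{ii'}=1+\frac{|x_i||x_{i'}|}d\sum_l\hat\sigma_l^2\,\chi_{ii'}^l .$$
Every matrix $(\chi_{ii'}^l)$ is positive semidefinite. For the first even $l\ge\log_2(2n)$, it is at least $I_n/2$ by diagonal dominance. So $\mathbb EH\succeq c(\log n)^{-5/2}I_n$, and $\mathbb EH_{ii}\le1.55$. Also $\mathbb E\|H-\mathbb EH\|_F^2\le2n^4/m$. Thus, with probability at least $1-C/n$,
$$X:=\max_i|x_i|\le\sqrt{1.1n},\qquad|H_{ii'}|\le7/4,\qquad I_n/n\preceq H\preceq2nI_n.\tag{9}$$
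Fix data and an initialization satisfying (9).

**Step 2: linearization.** Let $e_t=(f_t(x_i)-y_i)_i$. Let $I_t$ be the current batch, and let $r_t$ be as in Appendix A. Call $p_t=\eta_t\|r_t\|_1\le1$ the *length* of step $t$. Put $\mathcal P_t=\sum_{t'<t}p_{t'}$ and $R=n^{20}$.

Consider the steps with $\mathcal P_t\le R$, so that $\mathcal P_{t+1}\le2R$. While $|v_j|\le2$, a step changes $a_j$ by at most $2Xp_t/\sqrt m$. Induction with (4) then gives
$$|a_{j,t+1}|\le\frac{4XR}{\sqrt m},\qquad|v_{j,t+1}-v_{j,t}|\le\frac{4X^2Rp_t}m,\qquad|v_{j,t+1}-v_{j,0}|\le\frac{8X^2R^2}m\le\frac1{10}.\tag{10}$$
The entries of the current Gram matrix therefore differ from those of $H$ by at most $24X^4R^2/m$. The update of the hidden weights changes each training output by at most $16X^4R^2p_t/m$. Consequently
$$e_{t+1}=e_t-\eta_tHr_t+\zeta_t,\qquad\|\zeta_t\|_\infty\le40X^4R^2p_t/m\le n^{-22}p_t.\tag{11}$$
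The bounds in the lemma follow from (10) once we show that $\mathcal P_t\le R$ for all $t$.

**Step 3: a descent inequality.** For $I_t\subseteq J\subseteq[n]$, let $N_J(e)=(e_J^\top H_{JJ}^{-1}e_J)^{1/2}$. By (9),
$$\|e_J\|_\infty/\sqrt{2n}\le N_J(e)\le n\|e_J\|_\infty .$$
Since $\ell'(z)^2\le z\ell'(z)$, we have $r_t^\top Hr_t\le\frac74\|r_t\|_1^2\le\frac74\langle r_t,e_t\rangle$. As $\eta_t\le1$,
$$N_J(e_t-\eta_tHr_t)^2=N_J(e_t)^2-2\eta_t\langle r_t,e_t\rangle+\eta_t^2r_t^\top Hr_t\le N_J(e_t)^2-\tfrac14\eta_t\langle r_t,e_t\rangle .$$
The same index in $I_t$ maximizes $|r_{t,i}|$ and $|e_{t,i}|$. Hence $\langle r_t,e_t\rangle\ge\|r_t\|_1\|e_{t,I_t}\|_\infty/n$. Taking square roots and using (11),
$$N_J(e_{t+1})\le N_J(e_t)-\frac{p_t\,\|e_{t,I_t}\|_\infty}{8n^2\|e_{t,J}\|_\infty}+n^{-21}p_t.\tag{12}$$
If $e_{t,J}=0$, the step does nothing and the fraction is read as zero.

With $J=I_t$, each step decreases $N_J$ by at least $p_t/(16n^2)$. So, however many repeats a visit has,
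$$\text{the length of the visit from step }t\text{ onward is at most }16n^3\|e_{t,I_t}\|_\infty.\tag{13}$$
Write $N=N_{[n]}$. With $J=[n]$, (12) gives $N(e_t)\le n+1$, and hence $\|e_t\|_\infty\le n^2$. By (13), a round then has length at most $16n^6$.

These estimates hold up to and including any step with $\mathcal P_t\le R$. A round that starts with $\mathcal P\le R/2$ therefore keeps $\mathcal P\le R$ throughout. Call such a round *regular*.

**Step 4: progress in a regular round.** Let $s$ be its budget and let $M=\|e\|_\infty$ at its start. Put
$$Z=\min\{M,\ s\min(1,M)\}.$$
If $M=0$ nothing moves, so assume $M>0$.

We first check by induction that $\|e_t\|_\infty\le n^2M$ during the round. If this holds at earlier steps, then by (13) the length so far is at most $16n^6M$. By (12), $N(e_t)\le2nM$, which gives the claim.

It follows that $p_t\le\eta_tn^2\min(1,M)$. The length of the round is thus at most
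$$\min\{16n^6M,\ n^3s\min(1,M)\}\le16n^6Z.\tag{14}$$

Let $i^*$ be an index with $|e_{i^*}|=M$ at the start, and suppose it appears in the round. We bound $Y=\sum_tp_t\|e_{t,I_t}\|_\infty$ from below, where the sum runs over the round.

- *The round has length less than $M/4$.* By (11), a step changes each residual by at most $2p_t$. So $|e_{t,i^*}|\ge M/2$ throughout. A visit containing $i^*$ has length at least $s\min(1,M)/(2n)\ge Z/(2n)$. Hence $Y\ge ZM/(4n)$.
- *The round has length at least $M/4$.* Some visit has length at least $M/(4n)$. Summing over that visit and using (13),
$$Y\ge\frac1{16n^3}\sum_tp_t\sum_{t'\ge t}p_{t'}\ge\frac1{32n^3}\Big(\frac M{4n}\Big)^2\ge\frac{ZM}{512n^5}.$$

The index $i^*$ appears with conditional probability at least $1/n$, and $Y\ge0$ always. Summing (12) over the round and using (14),
$$\mathbb E[N(e_{\rm end})\mid\text{past},s]\le N(e_{\rm start})-\frac Z{4096\,n^{10}}+16n^{-15}Z\le N(e_{\rm start})-n^{-11}Z .$$

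**Step 5: summing over rounds.** Whether a round is regular is known at its start. Since $N\ge0$ and $N(e_0)\le n$, the expected sum of $Z$ over regular rounds is at most $n^{12}$. By (14), their expected total length is at most $16n^{18}$. By Markov's inequality, this length exceeds $R/2$ with probability at most $32/n^2$. Otherwise every round is regular, and (10) holds at all times.

On this event the total length is finite, so $e_t$ converges by (11). Also $\sum Z<\infty$ almost surely. If the limit were nonzero, then eventually $Z$ would be at least a fixed positive multiple of $\min(s,1)$. This would force $\sum s<\infty$. So $e_t\to0$ whenever the learning rates have infinite sum. ∎

## Appendix G: Proofs of Theorem 4 and Corollary 1

**Proof of Theorem 4.** Put $\tilde y=y-1/2$. By convexity of $\ell$, and since $\ell'(1/2-y)=-\tilde y$ and $\mathbb E\tilde y=0$,
$$L(f)\ge L_0-\mathbb E[\tilde yf(x)]=L_0-\frac1{\sqrt m}\sum_ja_j\,\mathbb E[\tilde y\,\sigma(\langle v_j,x\rangle)].\tag{15}$$

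Let $u$ be a unit vector and let $\rho=|P_1u|$. If $V=0$, then $\tilde y=0$. If $V=2$, then $\tilde y$ is a function of the planar Gaussian $P_1\xi$ that changes sign under rotation by $\pi/(2d)$. Its angular frequencies are odd multiples of $2d$. It is therefore orthogonal to all polynomials of degree less than $2d$.

Still on $\{V=2\}$, we have $\langle u,x\rangle=\sqrt{1+\rho^2}\,\xi'$, where $\xi'$ is standard Gaussian. It depends on $P_1\xi$ only through one coordinate $\xi_1$, with correlation $\lambda\le\sqrt2\rho$. In the orthonormal Hermite basis $(\mathrm h_l)$,
$$\mathbb E[\sigma(\xi')\mid P_1\xi]=\sum_l\hat\sigma_l\lambda^l\,\mathrm h_l(\xi_1).$$
Only the terms with $l\ge2d$ correlate with $\tilde y$. By Cauchy–Schwarz,
$$\big|\mathbb E[\tilde y\,\sigma(\langle u,x\rangle)]\big|\le(\sqrt2\rho)^{2d}.\tag{16}$$

A uniform unit vector has $\rho>1/10$ with probability $0.99^{(d-2)/2}$. By Markov's inequality, with probability at least $1-e^{-c'd}$, at most a fraction $e^{-c'd}$ of the neurons start with $\rho>1/10$. Here $c'\in(0,1)$ is an absolute constant.

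On the event of Lemma 3, all other neurons satisfy $|v_j|\le2$ and $|P_1u_j|\le1/4$ at all times. By (16), their correlations in (15) are at most $2\cdot8^{-d}$. The exceptional neurons have correlations at most 1. So for every $t$,
$$L(f_t)\ge L_0-n^{21}\big(2\cdot8^{-d}+e^{-c'd}\big)\ge L_0-e^{-cd},$$
provided the constant $c$ in $n\le e^{cd}$ is small enough. ∎

**Proof of Corollary 1.** Let $\omega_\varphi$ be the unit vector of $E_1$ at angle $\varphi$. Direct integration gives
$$\frac1{2\pi}\int_0^{2\pi}\cos(2d\varphi)\,\sigma(\langle\omega_\varphi,x\rangle)\,d\varphi=\frac{(-1)^{d+1}}{\pi(4d^2-1)}\,|P_1x|\cos(2d\vartheta).$$
Hence the function $f^*$ in (3) belongs to $\mathcal H_B$ with $B=Cd^2$.

The law of $|P_1x|\cos(2d\vartheta)$ does not depend on $d$, and its second moment is 1. By dominated convergence, as $\beta\to0$,
$$L_0=(1+o(1))\,\beta^2/2,\qquad L(f^*)=o(\beta^2),$$
uniformly in $d$. Fix $\beta$ with $L(f^*)\le\varepsilon L_0/2$.

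Apply Theorem 3 with $\eta=5$ and accuracy $\varepsilon L_0/2$, taking the smallest $T$ allowed by (2). Then $S$, $1/\varepsilon'$ and $\tau$ are polynomial in $d$ with absolute exponents. So (2) holds when $n\ge d^C$, $m\ge n^C$ and $d$ is large. This proves the first claim. The second is Theorem 4. ∎

## Appendix H: Discussion about the Assumptions

**Loss.** Theorem 1 uses the fact that $\ell'$ equals $\pm1$ for large errors. This removes the labels from the dynamics and prevents divergence. We prove nothing for the unclipped square loss or the cross-entropy loss.

**Initialization.** The zero output layer brings GD into the oscillation in one step. The induction in Appendix B works from any state with $2\le b\le\eta-1$, $0\le a_j\le h\hat\mu(v_j)$ and $|w_j|\ge1$. For $\eta>3$ and nonzero data, this set has nonempty interior, so the oscillation does not depend on an exact cancellation.

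**Normalization.** Theorems 1, 2 and 4 hold with or without weight normalization. Theorem 3, and hence Corollary 1, needs it. In the plain network the directions are learned, but the norms of the neurons shrink during the oscillation.

**Noise and width.** Theorem 4 concerns networks wide enough to interpolate, where minibatch noise vanishes as the data are fitted. It does not cover label noise or noise added to the parameters. The polynomial requirements have not been optimized; in particular, the proof of Lemma 3 uses $m\ge n^{65}$.
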